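# A Short Proof of Whole Robustness Against Outliers in Bayesian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear regression is wholly robust if its posterior converges to the posterior based on the nonoutliers when the outliers are sent to infinity. Gagnon, Desgagné and Bédard (2020) established this property, together with the convergence of posterior moments, for log-regularly varying errors and a large class of possibly improper priors. Their proof is long, and the simpler proofs found since then cover neither improper priors nor moments. We give a short, self-contained proof of the full theorem. Sorting the residuals yields one moment bound that is uniform in the position of the outliers. The theorem then follows from dominated convergence and Markov's inequality. The argument also weakens both conditions of the theorem, to conditions that are sharp for the convergence of the posterior under the flat prior.

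## 1 Introduction

In the regression model $Y=\mathbf x^T\boldsymbol\beta+\epsilon$, the tails of the error density determine how the posterior reacts to a distant observation. With normal tails, one observation can move the posterior arbitrarily far. With Student tails its influence is limited, but it does not disappear (Gagnon and Hayashi, 2023). Desgagné (2015) showed in the location-scale model that it does disappear when the tails are log-regularly varying, for instance of order $|z|^{-1}(\log|z|)^{-\theta}$.

Gagnon, Desgagné and Bédard (2020, Theorem 2.1), henceforth GDB, extended this result to regression with $p$ coefficients, $k$ nonoutliers and $\ell$ outliers, provided that $k\ge \ell+2p-1$. The difficulty is to pass to the limit in the marginal likelihood. Their proof cuts the range of the scale $\sigma$ into four pieces. It also uses three combinatorial decompositions of the domain of $\boldsymbol\beta$, one for propriety and two for the limit. Moments require further arguments.

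Two simpler proofs of related statements are known. Hamura (2023) proves pointwise convergence of the posterior for one explicit error density and a class of proper priors. That proof relies on a covering lemma, obtained by compactness and a case analysis, and on a product inequality of Hamura, Irie and Sugasawa (2022). Both papers need only $k\ge\ell+p$. Gagnon (2025) attributes the complexity of earlier proofs to the generality of the prior. He therefore takes proper priors with sub-exponential tails in $\boldsymbol\beta$ and finite inverse moments in $\sigma$, which make a prior tail bound available. These results cover some situations that GDB do not, but none of them implies the theorem of GDB. In particular, they exclude the usual priors $\pi\propto1$ and $\pi\propto1/\sigma$.

The objective of this paper is to prove the whole theorem simply, with no additional restriction on the prior or on the error density. There are two steps. Let $R=1+\|\boldsymbol\beta\|+\sigma$, and let the outliers be of size $\omega$.

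The first step is to show that the *unnormalised* posterior has a moment of order $\ell+1/2$ in $R$ that stays bounded as $\omega\to\infty$. We sort the residuals of outliers and nonoutliers together. The $p$ smallest serve to integrate over $\boldsymbol\beta$, the next one serves to integrate over $\sigma$, and each of the largest supplies a factor $1/R$.

The second step is Markov's inequality. The region where $R$ is of order $\omega$ or more has mass $O(\omega^{-\ell-1/2})$, which is negligible beside a marginal likelihood of order $\omega^{-\ell-o(1)}$. Dominated convergence handles the rest. The same moment bound gives propriety, the dominating function and the convergence of moments, so none of these needs its own argument.

Several ingredients come from earlier work. Using $p$ likelihood factors for $\boldsymbol\beta$ and one more for $\sigma$ is how GDB prove propriety. The count of $k-p+1$ large residuals is that of Hamura, Irie and Sugasawa (2022). The closest argument is that of Hamura (2023), who combines this count with the covering lemma and treats a near and a far region separately. Our inequality (5.2) takes the place of that lemma and has a three-line proof. Sorted residuals are familiar from high-breakdown regression (Rousseeuw and Leroy, 1987). The contribution here is the uniform moment bound and the reduction of the entire theorem to it.

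Section 2 contains the model and the results. Section 3 examines the necessity of the conditions, and Section 4 concludes. The proofs are in Section 5, and Sections 5.1 to 5.3 form the complete proof of the theorem.

## 2 Conflict Resolution via a Uniform Moment Bound

As in GDB, $f$ is a strictly positive, continuous and symmetric probability density on $\mathbb R$ such that $g(z):=zf(z)$ is monotonic for large $z$. Since $f$ is integrable, $g$ must then be eventually nonincreasing, and hence so is $f$.

### 2.1 Regression Model and Moment Bound

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, $p\ge2$, be fixed vectors with first coordinate 1. Given $\boldsymbol\beta\in\mathbb R^p$ and $\sigma>0$, the errors $Y_i-\mathbf x_i^T\boldsymbol\beta$ are independent with density $\sigma^{-1}f(\cdot/\sigma)$. The prior density may be improper. It is not almost everywhere zero, and for some constant $C$ it satisfies
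$$\pi(\boldsymbol\beta,\sigma)\le C\max(1,1/\sigma).$$

The observations are
$$y_i=a_i+b_i\omega,\qquad i\in N:=\{1,\dots,n\},$$
where $\omega\to\infty$. The nonoutliers form the set $K:=\{i:b_i=0\}$, of size $k$. The outliers form the set $O:=N\setminus K$, of size $\ell$. We take $\ell\ge1$, since otherwise there is nothing to prove.

The data are in general position:

**(G1)** any $p$ of the vectors $\mathbf x_i$ are linearly independent;

**(G2)** for at least one value of $\omega$, no $p+1$ of the points $(\mathbf x_i,y_i)$ lie on a hyperplane $y=\mathbf x^T\boldsymbol\beta$.

**Remark 2.1.** GDB treat these two properties as consequences of the variables being continuous, and use both in the proof of their Proposition 2.1. Without (G2) the posterior need not exist (Proposition 3.1). Property (G1) is relaxed in Remark 2.2.

For $I\subset N$, write
$$r_i:=y_i-\mathbf x_i^T\boldsymbol\beta,\qquad L_I:=\prod_{i\in I}\frac1\sigma f\Big(\frac{r_i}\sigma\Big),\qquad R:=1+\|\boldsymbol\beta\|+\sigma .$$
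Integrals written without a differential are with respect to $d\boldsymbol\beta\,d\sigma$, over $\mathbb R^p\times(0,\infty)$ unless a domain is shown. The marginals and posteriors are
$$m(\mathbf y_n):=\int\pi L_N,\quad \pi(\cdot\mid\mathbf y_n):=\frac{\pi L_N}{m(\mathbf y_n)},\qquad m(\mathbf y_k):=\int\pi L_K,\quad \pi(\cdot\mid\mathbf y_k):=\frac{\pi L_K}{m(\mathbf y_k)}.$$
Both marginals are positive, and $L_K$ does not depend on $\omega$.

**Proposition 2.1 (Uniform moment bound).** *Let $I=K$ or $I=N$, and let $j$ be an integer with $1\le j\le\min(k-p+1,\ |I|-p-1)$. Then*
$$\limsup_{\omega\to\infty}\int R^{\,j-1/2}\,\pi L_I<\infty .$$

The proof is in Section 5.1. It does not require heavy tails.

### 2.2 Slowly Varying Tails

GDB assume that $g$ is log-regularly varying with some index $\theta\ge1$. This means that $g(z^\nu)/g(z)\to\nu^{-\theta}$ as $z\to\infty$, uniformly for $\nu$ in compact subsets of $(0,\infty)$. Taking $\nu=1+\log2/\log z$ gives
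$$g(2z)/g(z)\to1\quad\text{as } z\to\infty. \tag{2.1}$$
For an eventually monotonic function, (2.1) is ordinary slow variation. It is the only tail property that we use.

**Proposition 2.2 (Tail estimates).** *Assume (2.1).*

*(i) For every $\varepsilon>0$, there are $C_\varepsilon$ and $z_0$ such that*
$$g(u)\le C_\varepsilon(1+z/u)^\varepsilon g(z)\qquad\text{for all } u>0,\ z\ge z_0 .$$

*(ii) As $|y|\to\infty$, $\sigma^{-1}f((y-\mu)/\sigma)/f(y)\to1$, uniformly for $(\mu,\sigma)$ in compact subsets of $\mathbb R\times(0,\infty)$.*

Part (i) is a form of Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6). Part (ii) is the location-scale invariance of Desgagné (2015). Both are proved in Section 5.2 for completeness.

### 2.3 Whole Robustness

**Theorem 2.1.** *Suppose that*

*(i) $g(2z)/g(z)\to1$ as $z\to\infty$;*

*(ii) $k\ge p+\max(\ell,2)$.*

*Then both posteriors are proper for all large $\omega$, and the following hold as $\omega\to\infty$.*

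**(a)** $\displaystyle \frac{m(\mathbf y_n)}{\prod_{i\in O}f(y_i)}\to m(\mathbf y_k)$.

**(b)** *$\pi(\boldsymbol\beta,\sigma\mid\mathbf y_n)\to\pi(\boldsymbol\beta,\sigma\mid\mathbf y_k)$, uniformly on $[-\vartheta,\vartheta]^p\times[1/\eta,\eta]$ for all $\vartheta\ge0$ and $\eta\ge1$.*

**(c)** *$\int|\pi(\cdot\mid\mathbf y_n)-\pi(\cdot\mid\mathbf y_k)|\to0$. In particular, the joint posterior and its marginals converge in distribution.*

**(d)** *If $M$ is a positive integer and $k\ge p+\max(\ell,2)+M$, then*
$$\mathbb E[\beta_j^M\mid\mathbf y_n]\to\mathbb E[\beta_j^M\mid\mathbf y_k],\quad j=1,\dots,p,\qquad \mathbb E[\sigma^M\mid\mathbf y_n]\to\mathbb E[\sigma^M\mid\mathbf y_k],$$
*and these limits are finite.*

The proof is in Section 5.3.

This statement contains Theorem 2.1 of GDB. Their tail condition implies (i), as seen in Section 2.2. Their second condition is $k\ge n/2+(p-1/2)+M$, with $M=0$ for Results (a) to (c). Since $n=k+\ell$, $p\ge2$ and $\ell\ge1$, it gives
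$$k\ \ge\ \ell+2p-1+2M\ \ge\ p+(\ell+1)+M\ \ge\ p+\max(\ell,2)+M. \tag{2.2}$$

**Remark 2.2.** For discrete explanatory variables, (G1) may be replaced by the following assumption: some set $K_0\subset K$ with $|K_0|\ge p+\ell+1+M$ is such that any $p$ of its vectors $\mathbf x_i$ are linearly independent. Here $M=0$ for Results (a) to (c). The small change in the proof is given in Section 5.4. Remark 2.2 of GDB asks for such a set of size at least $n/2+(p-1/2)+M$. That case is covered, by the calculation in (2.2) and the inequality $n\ge|K_0|+\ell$.

## 3 Necessity of the Conditions

GDB remark that their tail condition seems close to necessary, and polynomial tails are known to be insufficient (Hamura, Irie and Sugasawa, 2022; Gagnon and Hayashi, 2023). The next proposition shows that Conditions (i) and (ii) of Theorem 2.1 cannot be weakened for the present class of priors, and that (G2) cannot be removed. It plays no part in the proof of the theorem.

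**Proposition 3.1.** *In parts (i) to (iii), let $\pi\equiv1$.*

*(i) If $k\le p+1$, then $m(\mathbf y_k)=\infty$.*

*(ii) If the posteriors are proper and Result (b) holds, then (2.1) holds.*

*(iii) Suppose that (2.1) holds and that $p+2\le k\le p+\ell-1$. For any design satisfying (G1), there are $a_i,b_i$ satisfying (G2) for which Results (a), (b) and (c) all fail.*

*(iv) Suppose that (2.1) holds and that $\pi=1/\sigma$. Then $m(\mathbf y_n)=\infty$ for any data set in which $p+1$ points lie on a hyperplane $y=\mathbf x^T\boldsymbol\beta_0$.*

The proof is in Section 5.5. Part (iii) adapts the usual argument bounding the breakdown point of equivariant estimators (Rousseeuw and Leroy, 1987). Part (iv) is an instance of a phenomenon described by Fernández and Steel (1998). We do not claim that the condition in Result (d) is sharp.

## 4 Conclusion

A general prior does not force a long proof of whole robustness. The likelihood itself provides the tail bound that a light-tailed prior would give, and Proposition 2.1 expresses this uniformly in the position of the outliers. Heavy tails enter only afterwards, through the two elementary estimates of Proposition 2.2. Separating these two roles gives the theorem of GDB for all of its priors and error densities, moments included, under weaker conditions.

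## 5 Proofs

We write $U\lesssim V$ if $U$ is at most a constant times $V$ for all large $\omega$. The constant does not depend on $(\boldsymbol\beta,\sigma,\omega)$, and the threshold on $\omega$ does not depend on $(\boldsymbol\beta,\sigma)$. For $S\subset N$, the matrix $\mathbf X_S$ has rows $\mathbf x_i^T$, $i\in S$, and $\mathbf a_S,\mathbf b_S,\mathbf r_S$ are the corresponding vectors.

### 5.1 Proof of Proposition 2.1

Since $f$ is continuous, positive and symmetric, and $f$ and $g$ are eventually nonincreasing,
$$f(u)\lesssim\frac1{1+|u|}\ \text{ for all } u,\qquad f(u)\lesssim f(v)\ \text{ for all } |u|\ge|v|. \tag{5.1}$$

We need two facts from linear algebra. First, let $|S|=p+1$, and let $P$ be the orthogonal projection onto the orthogonal complement of the column space of $\mathbf X_S$. Then $\|\mathbf r_S\|\ge\|P\mathbf a_S+\omega P\mathbf b_S\|$. By (G2) the right-hand side is not identically zero, so it is either a positive constant or tends to infinity. Hence there is $\delta>0$ such that, for all large $\omega$ and all $\boldsymbol\beta$,
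$$\max_{i\in S}|r_i|\ge\delta\qquad\text{whenever } |S|=p+1. \tag{5.2}$$
Second, if $S$ consists of $p$ nonoutliers, then $\boldsymbol\beta=\mathbf X_S^{-1}(\mathbf a_S-\mathbf r_S)$ by (G1). Thus
$$\|\boldsymbol\beta\|\lesssim1+\max_{i\in S}|r_i|\qquad\text{whenever } S\subset K,\ |S|=p. \tag{5.3}$$

Fix $(\boldsymbol\beta,\sigma)$ and sort the numbers $|r_i|$, $i\in I$, as $t_1\le\dots\le t_{|I|}$. Then $L_I=\prod_s\sigma^{-1}f(t_s/\sigma)$, and $t_{p+1}\ge\delta$ by (5.2). We bound the factors according to their rank $s$, using (5.1).

* The product of the first $p$ factors is $L_S$ for some set $S$ of size $p$.
* The factor of rank $p+1$ is $\lesssim\sigma^{-1}f(\delta/\sigma)$.
* A factor of rank $s\ge p+2$ is $\lesssim(\sigma+t_s)^{-1}\lesssim(1+\sigma+t_s)^{-1}\le1$, because $t_s\ge\delta$.

Now let $s$ be one of the last $j$ ranks. Then $s\ge p+2$, and at most $j-1\le k-p$ observations have a higher rank. The first $s$ observations therefore include $p$ nonoutliers, and (5.3) gives $R\lesssim1+\sigma+t_s$. Each of the last $j$ factors is thus $\lesssim1/R$, so that
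$$R^{\,j}L_I\ \lesssim\ \frac1\sigma f\Big(\frac\delta\sigma\Big)\sum_{|S|=p}L_S. \tag{5.4}$$

For $|S|=p$, the substitution $\mathbf u=\mathbf r_S/\sigma$ gives $\int_{\mathbb R^p} L_S\,d\boldsymbol\beta=|\det\mathbf X_S|^{-1}$, whatever the values of $\sigma$ and $\omega$. Moreover, $R^{-1/2}\pi$ is at most $C/\sigma$ for $\sigma\le1$ and at most $C\sigma^{-1/2}$ for $\sigma\ge1$. Multiplying (5.4) by $R^{-1/2}\pi$ and integrating, we obtain
$$\int R^{\,j-1/2}\pi L_I\ \lesssim\ \int_0^1\frac{f(\delta/\sigma)}{\sigma^{2}}\,d\sigma+\int_1^\infty\frac{f(\delta/\sigma)}{\sigma^{3/2}}\,d\sigma\ \le\ \frac1\delta+2\sup f. \qquad\square$$

### 5.2 Proof of Proposition 2.2

(i) Choose $z_0>0$ such that, on $[z_0,\infty)$, $g$ is nonincreasing and $g(u)\le2^\varepsilon g(2u)$. For $u,z\ge z_0$, let $q\ge0$ be the least integer with $2^qu\ge z$. Then $2^q\le2(1+z/u)$, so
$$g(u)\le2^{q\varepsilon}g(2^qu)\le2^\varepsilon(1+z/u)^\varepsilon g(z).$$
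For $u<z_0$, $g(u)$ is at most a constant times $g(z_0)$. Apply the bound just obtained to $g(z_0)$ and use $z/z_0\le z/u$.

(ii) For $y\notin\{0,\mu\}$, we have
$$\frac{\sigma^{-1}f((y-\mu)/\sigma)}{f(y)}=\frac{|y|}{|y-\mu|}\cdot\frac{g(|y-\mu|/\sigma)}{g(|y|)}. \tag{5.5}$$
On a compact set of $(\mu,\sigma)$, the first factor tends uniformly to 1. For some fixed integer $q$ and all large $|y|$, monotonicity places the second factor between $g(2^q|y|)/g(|y|)$ and $g(2^{-q}|y|)/g(|y|)$. Both bounds tend to 1 by (2.1). $\square$

### 5.3 Proof of Theorem 2.1

Let $M\ge0$ be an integer with $k\ge p+\max(\ell,2)+M$; for Results (a) to (c), take $M=0$. Proposition 2.1 applies with $(I,j)=(K,M+1)$ and with $(I,j)=(N,M+\ell+1)$. It gives
$$\int R^{M+1/2}\pi L_K<\infty,\qquad \int R^{M+\ell+1/2}\pi L_N\lesssim1. \tag{5.6}$$
Since $R\ge1$, both posteriors are proper for large $\omega$. Set $F:=\prod_{i\in O}f(y_i)$. We first prove that
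$$\int R^M\,\Big|\frac{\pi L_N}F-\pi L_K\Big|\to0. \tag{5.7}$$

Let $A:=\{R\le c\,\omega\}$, where $c:=\min_{i\in O}|b_i|/(4\|\mathbf x_i\|)$. Since $L_N=L_KL_O$, the integral in (5.7) is at most
$$\int R^M\pi L_K\,\Big|\mathbf 1_A\frac{L_O}F-1\Big|\ +\ \frac1F\int_{A^c}R^M\pi L_N. \tag{5.8}$$
For both terms we use Proposition 2.2(i) with $\varepsilon=1/(4\ell)$ and $z=|y_i|$, $i\in O$.

Consider the first term. For large $\omega$, on $A$ every outlier satisfies $|\mathbf x_i^T\boldsymbol\beta|\le|b_i|\omega/4\le|y_i|/2$, and hence $|r_i|\ge|y_i|/2$. By (5.5), and taking $u=|r_i|/\sigma$,
$$\mathbf 1_A\,L_O/F\ \lesssim\ (1+2\sigma)^{\ell\varepsilon}\ \lesssim\ R^{1/2}.$$
The integrand is therefore dominated by a constant times the integrable function $R^{M+1/2}\pi L_K$. It tends to 0 pointwise, by Proposition 2.2(ii) and because every point eventually belongs to $A$. The first term tends to 0 by dominated convergence.

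For the second term, taking $u=1$ gives $1/f(y_i)\lesssim\omega^{1+\varepsilon}$, so $1/F\lesssim\omega^{\ell+1/4}$. By Markov's inequality and (5.6),
$$\frac1F\int_{A^c}R^M\pi L_N\ \lesssim\ \frac{\omega^{\ell+1/4}}{(c\,\omega)^{\ell+1/2}}\int R^{M+\ell+1/2}\pi L_N\ \lesssim\ \omega^{-1/4}.$$
This proves (5.7).

*Proof of Result (a).* Since $R^M\ge1$, (5.7) gives $m(\mathbf y_n)/F\to m(\mathbf y_k)$.

*Proof of Result (b).* We have
$$\pi(\cdot\mid\mathbf y_n)=\pi(\cdot\mid\mathbf y_k)\cdot\frac{F\,m(\mathbf y_k)}{m(\mathbf y_n)}\cdot\frac{L_O}F. \tag{5.9}$$
On a compact set the first factor is bounded. The second tends to 1 by Result (a), and the third tends uniformly to 1 by Proposition 2.2(ii).

*Proof of Results (c) and (d).* By (5.7), $\pi L_N/F\to\pi L_K$ in $L^1(R^M\,d\boldsymbol\beta\,d\sigma)$. Multiplying by the scalars $F/m(\mathbf y_n)\to1/m(\mathbf y_k)$ gives
$$\int R^M\,\big|\pi(\cdot\mid\mathbf y_n)-\pi(\cdot\mid\mathbf y_k)\big|\to0.$$
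Both results follow, because $1$, $|\beta_j|^M$ and $\sigma^M$ are all at most $R^M$. The limits are finite by (5.6). $\square$

### 5.4 Proof of Remark 2.2

Property (G1) was used only in Section 5.1. It suffices to recover (5.4), with the sum restricted to invertible $\mathbf X_S$, for the two pairs $(I,j)$ of Section 5.3. Both satisfy $j\le|K_0|-p$ and $j\le|I|-p-1$.

At the value of $\omega$ given by (G2), no set $T$ of observations with linearly dependent $\mathbf x_i$ is fitted exactly by a hyperplane. Otherwise, adding $p-\operatorname{rank}\mathbf X_T$ observations that raise the rank to $p$ would give more than $p$ points that can be fitted exactly. The argument for (5.2) therefore applies to every such $T$. It yields $\delta>0$ such that, for large $\omega$ and all $\boldsymbol\beta$, the observations with $|r_i|<\delta$ have linearly independent $\mathbf x_i$.

Let $B$ consist of the $p$ members of $K_0$ with the smallest $|r_i|$. Complete $\{i\in I:|r_i|<\delta\}$ with members of $B$ to a set $S$ for which $\mathbf X_S$ is invertible. Every member of $K_0\setminus B$ has $|r_i|\ge\delta$, so it lies outside $S$. It also satisfies $\|\boldsymbol\beta\|\lesssim1+|r_i|$, by (5.3) applied to $B$. Up to constants, we may thus bound $j$ factors from $K_0\setminus B$ by $1/R$, one further factor outside $S$ by $\sigma^{-1}f(\delta/\sigma)$, and the remaining factors outside $S$ by 1. This is (5.4). $\square$

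### 5.5 Proof of Proposition 3.1

(i) On $\{\sigma\ge1,\ \|\boldsymbol\beta\|\le\sigma\}$ the ratios $r_i/\sigma$, $i\in K$, are bounded, so $L_K\gtrsim\sigma^{-k}$. Hence $m(\mathbf y_k)\gtrsim\int_1^\infty\sigma^{p-k}\,d\sigma=\infty$.

(ii) Result (b) at the points $(\mathbf 0,1/2)$ and $(\mathbf 0,1)$ gives
$$\frac{L_O(\mathbf 0,1/2)}{L_O(\mathbf 0,1)}=\prod_{i\in O}\frac{g(2|y_i|)}{g(|y_i|)}\to1.$$
Each factor eventually lies in $(0,1]$, so each tends to 1. Since $|y_i|$ runs through a half-line, (2.1) follows.

(iii) Choose the $a_i$ so that (G2) holds at $\omega=0$; almost every choice will do. Take $\mathbf v\ne\mathbf 0$ orthogonal to the vectors $\mathbf x_i$ of $p-1$ nonoutliers. For $i\in O$ set $b_i:=\mathbf x_i^T\mathbf v$, which is nonzero by (G1). Let
$$D:=\{\|\boldsymbol\beta-\omega\mathbf v\|\le1,\ 1\le\sigma\le2\}.$$
On $D$, the residuals of the outliers and of these $p-1$ nonoutliers are bounded. The other $k-p+1\le\ell$ residuals are $O(\omega)$. By (5.1) and Proposition 2.2(ii),
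$$L_N\gtrsim f(\omega)^{k-p+1}\gtrsim f(\omega)^\ell\gtrsim F\quad\text{on } D.$$
Thus $\int_DL_N/F\ge\kappa$ for some $\kappa>0$ and all large $\omega$. Every fixed point eventually lies outside $D$, so Fatou's lemma applied to $\mathbf 1_{D^c}L_N/F$ gives
$$\liminf_{\omega\to\infty} m(\mathbf y_n)/F\ge m(\mathbf y_k)+\kappa.$$
Both marginals are finite for large $\omega$, by Proposition 2.1 with $j=1$, so Result (a) fails. By (5.9), on any compact set the ratio $\pi(\cdot\mid\mathbf y_n)/\pi(\cdot\mid\mathbf y_k)$ is eventually below a constant smaller than 1. Results (b) and (c) therefore fail as well.

(iv) Here the data are fixed, and constants may depend on them. On $\{\|\boldsymbol\beta-\boldsymbol\beta_0\|\le\sigma\le1\}$, the factors of the $p+1$ given points are each $\gtrsim1/\sigma$. The other residuals are bounded by some large constant $d$. By (5.1) and Proposition 2.2(i) with $u=1$ and $\varepsilon=1/n$, their factors are each $\gtrsim g(d/\sigma)\gtrsim\sigma^{1/n}$. Hence $L_N\gtrsim\sigma^{-p}$ on this set, and
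$$m(\mathbf y_n)\gtrsim\int_0^1\sigma^{-1}\,\sigma^{-p}\,\sigma^{p}\,d\sigma=\infty. \qquad\square$$
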